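# Graphical One-Sided Markets on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical one-sided market every player receives one item. Its utility is its valuation of that item plus the weights of its edges, in a player graph, to neighbours who hold compatible items. When the player graph is a directed acyclic graph, a core stable allocation is known to exist and to be computable in polynomial time. We ask whether acyclicity also helps when influence is mutual, so that the player graph is an undirected tree. With player-specific valuations, it does not. We show that finding a 2-stable allocation is PLS-complete even when the player graph is a tree of depth three, of unbounded degree, with positive weights. For trees of diameter at most three the problem is solvable in polynomial time. Finally, we give a market on a ten-player tree in which every allocation is blocked by at most three players. This refutes the conjecture of Massand and Simon that symmetric markets always have a core stable allocation.

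## 1 Introduction

The housing market of Shapley and Scarf [1974] is a basic model for the exchange of indivisible items without money. Its central solution concept is stability: no group of players should be able to profit by trading among themselves. In many applications, such as the assignment of offices or plots of land, a player also cares about who is placed nearby. Massand and Simon [2019] model this with two graphs. A weighted player graph records who influences whom, and an item graph records which items are close enough for the influence to be felt.

Their results identify two sources of stability. The first is acyclicity. If the player graph is a directed acyclic graph, the players can choose in topological order, and the outcome is core stable. The second is symmetry. If influence is mutual, a potential function guarantees an allocation that no pair blocks. Finding one is PLS-complete for uniform valuations and degree six, and takes polynomial time for uniform valuations and degree two. They conjecture that symmetric markets always have a core stable allocation, and ask, failing that, for the largest coalition size against which stability can be guaranteed.

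In this paper we ask what happens when influence is mutual and the player graph has no cycles. Trees describe organisations in which each member interacts only with a supervisor and with direct reports. There is reason to expect such markets to be easy. In a potential game with pairwise interactions on a tree, dynamic programming finds an equilibrium. In a market, the requirement that players hold distinct items makes maximising the potential NP-hard already on a path, as it includes the Hamiltonian path problem. But that alone does not make stability hard, as the degree-two result shows. Moreover, an exchange needs a strict gain for both sides, so indifferent dummy players block trade rather than enable it.

We show that, with general valuations, both parts of the theorem on directed acyclic graphs fail on trees. Finding even a 2-stable allocation is PLS-complete on trees of depth three (Theorem 2), and a core stable allocation need not exist (Theorem 3). Both results use only positive edge weights. Our hard instances have unbounded degree and non-uniform valuations, so Theorem 2 is incomparable with the degree-six result.

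The closest work is that of Ishizuka [2023], who adds exchange costs, possibly negative, to the model. In that extension he proves PLS-completeness at degree five. He also gives an instance that is always blocked by at most six players, building on a coordination game of Apt et al. [2017]. His dummy players agree to trade because negative costs pay them. Our helpers serve the same purpose, but must be paid through the edges of the tree. Related models include seat arrangement [Bodlaender et al., 2020; Ceylan et al., 2023] and land allocation with friends [Elkind et al., 2020]. Igarashi and Elkind [2016] prove PLS-completeness for hedonic games on a star, but there the star restricts which coalitions may form, and not which pairs influence each other. We know of no earlier PLS-hardness result for graphical markets with player graphs of bounded treewidth.

Local search on sparse graphs has also been studied for valued constraint problems. With Boolean variables, improvement paths on trees have at most quadratic length [Kaznatcheev et al., 2020]. At pathwidth three, all paths from some starting point can be exponentially long [Kaznatcheev and Volgering, 2026], although an optimum is still easy to compute. Kaznatcheev [2026] shows that greedy local search is fast when there is a small vertex cover, the parameter that also appears in our Theorem 1.

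## 2 The Model

We use the symmetric case of the model of Massand and Simon [2019]. There is a set $N$ of $n$ players and a set $A$ of $n$ items. The *player graph* $G$ is an undirected graph on $N$ with edge weights $w_{ij}$. The *item graph* $H$ is an undirected graph on $A$. Neither has loops. Player $i$ has a valuation $v_i:A\to\mathbb Z_{\ge0}$. All numbers are integers written in binary. Valuations are *uniform* if all values $v_i(a)$ are equal.

An *allocation* is a bijection $\pi:N\to A$. An edge $ij$ of $G$ is *active* if $\pi(i)$ and $\pi(j)$ are adjacent in $H$. The utility of $i$ is $v_i(\pi(i))$ plus the total weight of the active edges at $i$.

A set of players *blocks* $\pi$ if they can permute their items so that each gets a new item and strictly gains, while everyone else stays put. An allocation is *$k$-stable* if no set of at most $k$ players blocks it, and *core stable* if no set does.

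When two players swap, an edge between them keeps its status. Hence the potential
$$\Phi(\pi)=\sum_{i\in N}v_i(\pi(i))+\sum_{ij\text{ active}}w_{ij}$$
changes by the sum of their utility changes. So 2-stable allocations exist, and finding one is in the class PLS [Johnson et al., 1988; Massand and Simon, 2019].

Both of our constructions use two devices, proved in the Appendix. The first confines players to prescribed sets of items. It adapts the argument for swaps under single-peaked preferences of Damamme et al. [2015].

**Lemma 1.** *Suppose the players and items are partitioned into blocks, each with as many players as items. Suppose each player's valuation, possibly negative, is given on its own block. In polynomial time the valuations can be extended to all items, and shifted by a constant to be non-negative, so that in every 2-stable allocation each player holds an item of its own block.*

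We therefore specify valuations only within blocks. The second device makes one block copy another.

**Lemma 2.** *In the setting of Lemma 1, let all weights be positive. Let two blocks have items $x_1,\dots,x_m$ and $\hat x_1,\dots,\hat x_m$, with $x_i$ adjacent to $\hat x_j$ exactly when $i=j$. Suppose each player $p$ of the first block is joined to its own* shadow *$\hat p$ in the second by an edge of weight $mD_p$. Here $D_p$ exceeds the total weight of the other edges at $\hat p$, and $\hat p$ values $\hat x_i$ at $iD_p$. Then in every 2-stable allocation, $\hat p$ holds $\hat x_i$ whenever $p$ holds $x_i$.*

## 3 Pairwise Stability in Tree Neighbourhood

We begin with a tractable class, which contains all forests whose trees have diameter at most three.

**Theorem 1.** *If every component of the player graph has a vertex cover of size at most $k$, a 2-stable allocation can be computed with $n^{k+O(1)}$ arithmetic operations.*

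*Proof.* Process the components in any order. Give each one an assignment of still unassigned items that maximises its share of $\Phi$. To do so, try every placement of the cover, and place the remaining players by a maximum weight matching.

A blocking pair inside a component would increase that component's share. Now let $i$ lie in an earlier component than $j$. The item of $j$ was available when $i$ was placed, and moving $i$ to it changes the share by exactly the change in the utility of $i$. So $i$ does not gain from the swap. ∎

To obtain hardness for deeper trees, we need a problem whose improving steps leave a margin, from which the players who carry out a step can be paid.

An instance of SLACK-IS consists of a graph $\Gamma=(V,E)$, positive integer weights $W_u$, a list of non-empty independent sets called *moves*, and an integer $\rho\ge1$ in unary. For a move $J$, let $\Gamma[J]$ consist of $J$ and its neighbours, and let $\mu_J$ be the least weight in $\Gamma[J]$. We require that all weights in $\Gamma[J]$ are at most $\rho\mu_J$. For $I\subseteq V$ put
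$$\mathrm{gain}(J,I)=W(J)-W(I\cap\Gamma[J]).$$
This is the change in weight when $J$ is inserted into $I$ and its neighbours are deleted. A *solution* is an independent set $I$ with $\mathrm{gain}(J,I)<\mu_J/\rho$ for every move $J$.

Exact local search for weighted independent sets is known to be PLS-complete [Komusiewicz and Morawietz, 2022]. If the margin were a fraction of the total weight, the problem would be easy [Orlin et al., 2004]. Our margin is local, as in the hardness result of Skopalik and Vöcking [2008] for approximate equilibria.

We reduce from LOCAL MAX-CUT: given a graph with non-negative integer edge weights, find a cut that cannot be improved by moving one vertex. This problem is PLS-complete [Schäffer and Yannakakis, 1991].

**Lemma 3.** *SLACK-IS is PLS-hard.*

*Proof sketch.* We use levels with geometrically increasing weights. Level $g$ stores two cuts, and earns a reward if the second beats the first by the $g$-th Fibonacci number. When two consecutive levels succeed, the next one succeeds by copying their result. The top level cannot succeed, so one of the two bottom levels fails, and this exposes a locally optimal cut. Each move touches only a constant number of levels. The full proof is in the Appendix. ∎

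**Theorem 2.** *Finding a 2-stable allocation in a symmetric market with general valuations is PLS-complete, even if the player graph is a rooted tree of depth three and all edge weights are positive.*

*Proof sketch.* Each vertex $u$ of a SLACK-IS instance becomes a *head*, joined to the root with weight $W_u$. The head has one child, an *arm*, for each edge at $u$. The two arms of an edge compete for a single item, and a head can remain switched on only if all its arms win. In this way the items enforce independence.

The item held by the root is a command. While the root commands a move, the heads and arms involved can rearrange themselves without losing any heavy edge. They still need a strict incentive, which comes from light leaves called *tickets*. The root pays for each ticket out of the margin of the move.

The main difficulty is that an allocation could be stable merely because the tickets have run out. To exclude this, each ticket shares two items with a leaf of the root, so that a spent ticket costs the root a small amount. When nearly all tickets of a player are spent, these amounts exceed the cost of forcing that player to renew them. The full proof is in the Appendix. ∎

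## 4 Core Stability in Tree Neighbourhood

We now turn from computation to existence.

**Theorem 3.** *There is a symmetric market with non-uniform valuations, whose player graph is a tree on ten players with positive weights, that has no 3-stable allocation.*

*Proof.* The first block has players $1$, $2$ and three helpers. Its items are $x_1,\dots,x_5$, and the only edges among them are $x_1x_3$ and $x_1x_5$. A helper values $x_i$ at $6i$. In units of $500$, the other valuations are as follows.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|
| player 1 | 7 | 0 | 5 | 9 | 0 |
| player 2 | 7 | 4 | 0 | 9 | 5 |

The second block consists of the five shadows, as in Lemma 2, with $D_1=91$ and $D_p=1$ for the other players. Join $1$ to $2$ with weight $1500$, and join each helper to $\hat 1$ with weight $30$. The player graph is a tree.

Suppose an allocation is 3-stable, so that Lemmas 1 and 2 apply. A helper who moves within the first block loses its shadow edge, of weight $5$. It therefore gains by moving to an item of higher index. It also gains, at least $30-24-5=1$, by moving to the item currently held by player $1$.

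Define the *score* of player $1$ or $2$ as its entry in the table, plus $3$ if the edge between them is active. Their shadow edges weigh at most $455$, so each gains from any exchange that raises its score.

The following cases are exhaustive, since player $1$ has score at least $9$ away from $x_4$ only in the positions $(x_1,x_3)$ and $(x_1,x_5)$. A position lists the items of players $1$ and $2$.

| Holder of $x_4$ | Case | Exchange | Scores |
|---|---|---|---|
| a helper | 1 has score below 9 | 1 takes $x_4$ | ${\le}8\to9$ |
| a helper | $(x_1,x_5)$ | 2 takes $x_4$ | $8\to9$ |
| a helper | $(x_1,x_3)$ | 2 takes $x_2$ | $3\to4$ |
| player 2 | 1 is not at $x_1$ | 1 takes $x_1$ | ${\le}5\to7$ |
| player 2 | $(x_1,x_4)$ | move to $(x_3,x_1)$ | $(7,9)\to(8,10)$ |
| player 1 | 2 is at $x_2$ or $x_3$ | 2 takes $x_1$ | ${\le}4\to7$ |
| player 1 | $(x_4,x_5)$ | 1 takes $x_1$ | $9\to10$ |
| player 1 | $(x_4,x_1)$ | move to $(x_1,x_5)$ | $(9,7)\to(10,8)$ |

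Each exchange displaces one helper, who receives an item of higher index or the former item of player $1$. So at most three players block, a contradiction. ∎

**Corollary 1.** *The largest $k$ for which every symmetric market has a $k$-stable allocation is $2$. The same holds for markets whose player graph is a tree.*

## 5 Conclusions

We studied graphical markets whose player graph is a tree. With general valuations, this restriction neither makes 2-stable allocations easy to find, unless all of PLS is easy, nor guarantees a core stable allocation.

Our hard trees have diameter six and Theorem 1 covers diameter three, which leaves diameters four and five open. We also do not know the complexity on trees of bounded degree, even on paths with general valuations, or on arbitrary trees with uniform valuations. Finally, Theorem 3 does not settle whether core stable allocations always exist under uniform valuations.

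## Appendix

### Proof of Lemma 1

Number the blocks. Let $\Lambda$ exceed the largest absolute given valuation plus the sum of the absolute edge weights. A player of block $s$ values each item of block $s'\ne s$ at $-\Lambda|s-s'|$. It then gains from every swap that brings it closer to its own block. Adding a constant to all valuations changes no comparison.

Suppose some player is misplaced. Call a block *mixed* if one of its items is held by a misplaced player. By counting, the home block of every misplaced player is mixed. So the misplaced players sitting in the first mixed block have their homes further right.

Let $s$ be the last block in which there sits a player $i$ whose home is further right. Let $s'$ be the next mixed block, and let $j$ be a misplaced player sitting there. The home of $i$ is at least $s'$. The home of $j$ is a mixed block left of $s'$, so it is at most $s$. Hence $i$ and $j$ block. ∎

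### Proof of Lemma 2

Call a shadow *wrong* if it violates the conclusion. Among the wrong shadows, let $\hat p$ hold the item $\hat x_i$ of largest index, and let $p$ hold $x_j$. The shadow $\hat q$ holding $\hat x_j$ is also wrong, so $j<i$.

If these two swap, $\hat p$ gains $mD_p$ on its shadow edge and loses at most $(m-1)D_p$ in valuation. The shadow $\hat q$ gains at least $D_q$ in valuation, and its shadow edge was inactive. Their other edges cannot offset these gains, so they block. ∎

### Proof of Lemma 3

Write cuts as strings $x\in\{0,1\}^\ell$, with weight $f(x)$. Let $\sigma(x)$ be the first improving neighbour of $x$, or $x$ if there is none. We must find $x$ with $f(\sigma(x))\le f(x)$. Put $t_1=t_2=1$ and $t_g=t_{g-1}+t_{g-2}$. Let $m\ge3$ be least such that $t_m$ exceeds the total edge weight.

**Cells.** Each level $g\in\{1,\dots,m\}$ has a polynomial-size Boolean circuit of fan-in at most two, whose output gate tests
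$$f(X_g)\ge f(Y_g)+t_g.\tag{1}$$
For $g\ge3$, both strings $X_g,Y_g\in\{0,1\}^\ell$ are inputs. For $g\le2$, only $Y_g$ is an input, and $X_g=\sigma(Y_g)$ is computed by gates. The *cells* of level $g$ are its input bits, its gates and a *flag* $F_g$.

**The graph.** We use a conflict graph of local assignments, as in Feige et al. [1996]. Its vertices are *options* of cells and *bonuses*. Each option has a value in $\{0,1,\bot\}$. Each vertex has a *guard*, which is a set of conditions $C=b$ on cells. Options of the same cell are pairwise adjacent. A vertex whose guard contains $C=b$ is adjacent to all options of $C$ with value other than $b$. There are no other edges.

Every cell has a *default* option, with value $\bot$ and empty guard. The remaining vertices are the following, where $b\in\{0,1\}$.

- A gate has one option for each Boolean assignment to its predecessors. The guard is that assignment, and the value is the resulting output.
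- For $g\ge3$, the cell $X_{g,i}$ has an option of value $b$ with empty guard.
- The cell $Y_{m,i}$ has an option of value $0$ with empty guard.
- For $g<m$, the cell $Y_{g,i}$ has two options of value $b$, with guards $\{F_{g+1}=1,\,X_{g+1,i}=b\}$ and $\{F_{g+1}=\bot,\,Y_{g+1,i}=b\}$.
- The flag $F_g$ has a *raised* option of value $1$, whose guard says that the output gate of level $g$ is $1$.
- Each level $g\ge3$ has bonuses $\beta(g,i,b)$, with guard $\{F_{g-1}=1,\,F_{g-2}=1,\,X_{g-2,i}=b,\,X_{g,i}=b\}$.

Let $B=4|V|$. An option of level $g$ weighs a *base* $B^{3g+8}$ plus a *surplus*. The surplus is $0$ for a default, $B^{3g+2}$ for the raised option, and $B^{3g}$ otherwise. A bonus of level $g$ weighs $B^{3g+1}$.

**The moves.** The moves of level $g$ are the following independent sets.

- *Clear*: all defaults of level $g$.
- *Fill*: a single non-default option of a non-flag cell of level $g$.
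- *Raise*: the raised option of $F_g$, with all defaults of levels $g-1$ and $g-2$, where these exist.
- *Copy$(i,b)$*, for $g\ge3$: the bonus $\beta(g,i,b)$, the option of $X_{g,i}$ of value $b$, and the defaults of all gates of level $g$.

Adjacent vertices differ in level by at most two. For a move $J$ of level $g$, the set $\Gamma[J]$ thus lies in levels $g-4,\dots,g+2$, and its weights lie between $B^{3g-11}$ and $B^{3g+15}$. So $\rho=B^{26}$ gives a valid instance of polynomial size. Let $I$ be a solution. Then every move of level $g$ has gain less than $B^{3g}$.

**Every cell has an option in $I$.** Suppose a cell of level $g$ has none. Then Clear gains at least one base $B^{3g+8}$, after the bases of replaced options cancel. The remaining losses are surpluses of level $g$, options of level $g-1$, and bonuses of level at most $g+2$. There are at most $|V|$ of them, each at most $B^{3g+7}$. The gain exceeds $B^{3g}$, a contradiction.

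So every cell has a unique value. Since $I$ is independent, all guards of vertices in $I$ hold.

**Only flags can have value $\bot$.** Order the non-flag cells by decreasing level, and topologically within each level. The first one with value $\bot$, say of level $g$, has a non-default option whose guard holds. No guard in $I$ mentions this cell, because guards require $\bot$ only of flags. Hence Fill removes only the default and gains $B^{3g}$, a contradiction.

So all circuits are evaluated correctly. Also, $Y_{g-1}$ equals $X_g$ if $F_g=1$, and equals $Y_g$ otherwise.

**$F_g=1$ exactly when (1) holds.** One direction follows from the guard of the raised option. Conversely, suppose (1) holds and $F_g=\bot$. Then Raise gains the surplus $B^{3g+2}$, and all bases in the cells it fills cancel. Bonuses of levels $g+1$ and $g+2$ require $F_g=1$, so they are not in $I$. The remaining losses are surpluses of levels $g-1$ and $g-2$, options of level $g-3$, and bonuses of level at most $g$. Each is at most $B^{3g+1}$, so the gain exceeds $B^{3g}$, a contradiction.

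**Recovering a cut.** By the choice of $m$, we have $F_m=\bot$. Let $g$ be least with $F_g=\bot$, and suppose $g\ge3$. Then $F_{g-1}=F_{g-2}=1$.

We claim that $X_g=X_{g-2}$. Otherwise take $i$ with $X_{g,i}\ne X_{g-2,i}=b$ and apply Copy$(i,b)$. It adds a bonus that was not in $I$ and whose guard now holds. Apart from gate options of level $g$, the other vertices whose guards mention a changed cell are:

- the raised option of $F_g$;
- options of level $g-1$ and bonuses of level $g+2$ that require $F_g=1$;
- the bonus $\beta(g,i,1-b)$, which requires $X_{g-2,i}=1-b$.

None of these is in $I$. So the gain is at least $B^{3g+1}-|V|B^{3g}>B^{3g}$, which proves the claim.

Since $Y_{g-1}=Y_g$ and $Y_{g-2}=X_{g-1}$, we obtain
$$f(X_g)=f(X_{g-2})\ge f(X_{g-1})+t_{g-2}\ge f(Y_g)+t_{g-1}+t_{g-2}.$$
This is (1), contradicting $F_g=\bot$. Hence $g\le2$, and the failure of (1) says that $f(\sigma(Y_g))\le f(Y_g)$. So $Y_g$ is a locally optimal cut. ∎

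### Proof of Theorem 2

Membership in PLS was noted in Section 2. For hardness, take an instance of SLACK-IS and fix an order on $V$. Let $\nu=|V|$, let $d_u$ be the degree of $u$, and put
$$\delta=\nu+3,\qquad L=8\rho^2\nu^2,\qquad K=L(\nu\rho+4)+2,$$
$$\varepsilon_u=\frac{W_u}{L},\qquad \theta_J=\frac{\mu_J}{2\rho\nu^2}.$$
Note that $\varepsilon_u\le\theta_J/4$ for $u\in\Gamma[J]$. When $u$ is understood, $e_1,\dots,e_{d_u}$ are its incident edges.

**Blocks.** Each vertex $u$ *owns* a *head* $a_u$, and an *arm* $b_{u,e}$ for each incident edge $e$. Heads and arms are called *workers*. Blocks of the first three kinds below are filled up with *helpers*, so that each has as many players as items.

1. The *head block* of $u$ contains $a_u$. Its items are $K$ numbered *rooms*, the *steps* $(j,k)$ for $1\le j\le d_u$ and $1\le k\le K$, an item $\mathit{on}$, a *reset item*, and a *pass item* for each incident edge. Rooms have *stage* $0$, the step $(j,k)$ has stage $j$, and $\mathit{on}$ has stage $d_u+1$.
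2. The *edge block* of $e=uv$ contains $b_{u,e}$ and $b_{v,e}$. Its items are $K$ numbered rooms, one *prize*, and a reset item for each of the two arms.
3. The *root block* contains the root $c$. Its items form the set $Q$ of *commands*. These are $\mathit{idle}$, $\mathit{reset}(p)$ for each worker $p$, and $\mathit{work}(J,u,y)$ for each move $J$, each $u\in J$, and each room or step $y$ in the head block of $u$.
4. The *shadow block* copies the root block as in Lemma 2. The shadow of $c$ is called the *relay*.
5. For each worker $p$ and $1\le k\le K$, a block with two items contains the *ticket* $(p,k)$ and its *stub*. The two assignments of this block are called *fresh* and *spent*.

**The player graph.**

| Parent | Children | Weight |
|---|---|---|
| root | head $a_u$ | $W_u$ |
| root | stubs of the workers owned by $u$ | $\varepsilon_u$ |
| root | relay | $M=\lvert Q\rvert\, n(\lvert Q\rvert+1)$ |
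| head $a_u$ | its arms | $W_u-2$ |
| worker | its tickets | $\delta$ |
| relay | all helpers | $\lvert Q\rvert+1$ |
| helper of the root block | its shadow | $\lvert Q\rvert$ |

This is a tree of depth at most three, and each edge joins two different blocks. We name each edge after its child, as in "head edge". Lemma 2 applies with $D_c=n(|Q|+1)$, and with $D_p=1$ for the helpers of the root block.

The numbers $K$, $|Q|$, $n$ and $M$ are polynomial in the size of the instance and do not depend on the weights. Multiplying all $W_u$ by a common factor does not change the solutions. So we may assume that all $\varepsilon_u$ and $\theta_J$ are integers, and that
$$\varepsilon_u\ge2,\qquad \theta_J>2M,\qquad W_u>M,\qquad W_u>(2K+2)\delta+2.$$

**The item graph.** We define $H$ by saying when each edge of the tree is active. The root and shadow blocks are joined by the matching of Lemma 2. Every other pair of blocks is governed by at most one of the following rules, so the rules are consistent. There are no further adjacencies.

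*Ticket edges.* If $p$ holds room $k$, the edge of ticket $(p,k)$ is active in both states. If $p$ holds its own reset item, the edge is active exactly when the ticket is fresh. Otherwise it is active exactly when the ticket is spent.

*Arm edges.* The edge of $b_{u,e_i}$ is active as follows.

| Item of $a_u$ | Items of the arm at which the edge is active |
|---|---|
| $\mathit{on}$, or a step $(j,k)$ with $j>i$ | the prize |
| a step $(i,k)$ | the prize and room $k$ |
| the pass item of $e_i$ | its own reset item |
| any other item | all items of its block |

In the last case we call the arm *free*.

*Head, stub and helper edges.* An item of a head or edge block is *marked* by a command $q$ if it is adjacent to the copy $\hat q$. Under $\mathit{idle}$, a head edge is active exactly when the head holds $\mathit{on}$, a stub edge is active exactly when its ticket is fresh, and nothing is marked. The other commands differ from $\mathit{idle}$ only as follows.

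Under $\mathit{reset}(p)$, with $p$ owned by $u$, the *target* is the reset item of $a_u$ if $p=a_u$, and the pass item of $e$ if $p=b_{u,e}$.

- The edge of $a_u$ is active exactly at the target. All other items of its block are marked.
- If $p$ is an arm, all items of its block except its own reset item are also marked.
- The stub edges of $p$ are active in both states.

Under $\mathit{work}(J,u,y)$:

- The edge of $a_v$ is never active for $v\in\Gamma[J]\setminus J$, and is always active for $v\in J$ with $v>u$.
- The edge of $a_u$ is active exactly at $y$ and at the items of the next stage. The item $y$ is marked.
- If $y$ is room $k$, the ticket $(a_u,k)$ is *due*. If $y=(j,k)$, the ticket $(b_{u,e_j},k)$ is due, and room $k$ of the block of $e_j$ is marked. The stub edge of the due ticket is active exactly when that ticket is spent.

**Valuations.** The root values $\mathit{idle}$ at $0$, and $\mathit{reset}(p)$ at $-2W_u$, where $u$ owns $p$. It values $q=\mathit{work}(J,u,y)$ at $-\theta_J\,\mathrm{rem}(q)$, where
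$$\mathrm{rem}(q)=\sum_{v\in J,\ v\ge u}(d_v+1)-\mathrm{stage}(y)\in[1,\nu^2].$$

A ticket has valuation $1$ when spent and $0$ when fresh, and its stub has the opposite. Helpers in head and edge blocks value rooms at $0$ and other items at $1$. Helpers in the root block value all commands at $0$. Shadows have the valuations of Lemma 2.

The valuations of a worker $p$ are in the next table. Let $s_p$ be its number of spent tickets. Call room $k$ fresh or spent for $p$ according to the state of ticket $(p,k)$. The *comfort* of $p$ at an item is its valuation, plus the weight of its ticket edges that are active there, minus $\delta s_p$. When $p$ swaps within its block, its utility changes by the change in comfort plus the change on its head and arm edges.

| Item | Valuation | Comfort |
|---|---|---|
| fresh room | $0$ | $\delta$ |
| pass item | $\delta-1$ | $\delta-1$ |
| step or $\mathit{on}$ | its stage | its stage, at most $\delta-3$ |
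| prize | $1$ | $1$ |
| spent room | $0$ | $0$ |
| own reset item | $-(K+1)\delta$ | $-(2s_p+1)\delta$ |
| the other arm's reset item | $-(2K+2)\delta$ | $-(2K+2)\delta$ |

Lemma 1 completes the construction, which takes polynomial time.

**Analysis.** Fix a 2-stable allocation. Every player is in its own block, and every shadow copies its player. Let $q$ be the command held by the root, and let
$$I=\{u\in V: a_u\text{ holds }\mathit{on}\}.$$
We show that $q=\mathit{idle}$ and that $I$ is a solution.

For a command $q'$, add the root's valuation of $q'$ to the weight of the head and stub edges that would be active under $q'$. Let $\mathrm{val}(q')$ be this sum minus the corresponding sum for $\mathit{idle}$. If $u$ owns $p$, then
$$\varepsilon_us_p-3W_u\le\mathrm{val}(\mathit{reset}(p))\le\varepsilon_us_p-W_u.\tag{2}$$
For a work command $q'$ of a move $J$, let $\mathrm{miss}(q')$ be the total weight of the members of $J$ whose head edges are inactive under $q'$. Only one stub edge is treated differently from $\mathit{idle}$, so
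$$\bigl|\mathrm{val}(q')-\bigl(\mathrm{gain}(J,I)-\mathrm{miss}(q')-\theta_J\,\mathrm{rem}(q')\bigr)\bigr|\le\theta_J/4.\tag{3}$$
From now on, "marked" and "due" refer to $q$.

**Claim 1.**

*(a) $\mathrm{val}(q)\ge\mathrm{val}(q')-M$ for every command $q'$. In particular, $\mathrm{val}(q)\ge-M$.*

*(b) In a head or edge block, a helper holding an unmarked item $y$ gains by taking an item $x$ of the block if $x$ is marked, or if $y$ is a room and $x$ is not.*

*(c) If ticket $(p,k)$ is due and $p$ holds room $k$, the ticket is spent.*

*Proof.* (a) For $q'\ne q$, the helper holding $q'$ gains $(|Q|+1)-|Q|=1$ by taking $q$. The root would gain $\mathrm{val}(q')-\mathrm{val}(q)-M$, so this quantity is not positive.

(b) A helper's edge is active exactly on marked items, and it weighs at least $2$. Its valuation is $0$ on rooms and $1$ elsewhere.

(c) If the ticket were fresh, a swap would give it $1$ and its stub $\varepsilon_u-1>0$, where $u$ owns $p$. ∎

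**Claim 2.** *The command $q$ is not a reset command.*

*Proof.* Suppose $q=\mathit{reset}(p)$, with $p$ owned by $u$. By (2) and Claim 1(a), $s_p\ge1$.

Suppose $a_u$ is not at the target. By Claim 1(b), the helper there agrees to swap, and $a_u$ gains $W_u$ on its head edge. If the target is the reset item, it loses no arm edge, and at most $(2K+2)\delta$ in comfort. If the target is a pass item, it loses at most one arm edge, of weight $W_u-2$, and at most $1$ in comfort. Either way the pair blocks. So $a_u$ is at the target.

Next suppose $p$ is an arm that is not at its own reset item. Moving there gains it at least $W_u-2-(2K+2)\delta>0$. If a helper holds that item, it agrees by Claim 1(b). Otherwise the other arm of the block holds it. That arm's comfort is strictly higher at every other item, and its arm edge is inactive unless it is free. So it agrees too.

Hence, in all cases, $p$ holds its own reset item. A spent ticket of $p$ now gains $\delta-1$ by becoming fresh, and its stub gains $1$. This contradicts stability. ∎

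Call a vertex *relevant* if $q=\mathit{idle}$, or if $q$ is a work command of a move $J$ and the vertex lies in $\Gamma[J]$.

**Claim 3.** *Let $u$ be relevant.*

*(a) Every free arm of $u$ is in a room.*

*(b) If $a_u$ is not in a room, then it holds a step or $\mathit{on}$, and its head edge and all its arm edges are active.*

*Proof.* We have $\mathrm{val}(q)\le\nu\rho W_u$. This is clear for $\mathit{idle}$, and for a work command (3) gives $\mathrm{val}(q)\le W(J)\le\nu\rho\mu_J$.

Let $p$ be owned by $u$. If $s_p\ge K-2$, then (2) gives
$$\mathrm{val}(\mathit{reset}(p))\ge(\nu\rho+1)W_u>\mathrm{val}(q)+M,$$
contrary to Claim 1(a). So $p$ has at least three fresh rooms. At most one room of its block is marked, and at most one is held by another worker.

Therefore, if $p$ is not in a room, it can *retreat* to an unmarked fresh room held by a helper. The helper agrees by Claim 1(b), and the comfort of $p$ strictly increases. A free arm loses nothing by retreating, which proves (a).

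When a head retreats, all its arm edges become or remain active. So a head outside the rooms must have an active head edge that the retreat would make inactive. Under idle and work commands, a head edge that is active at a pass or reset item is active everywhere. Hence the head holds a step or $\mathit{on}$, and a retreat raises its comfort by at least $3$. If an arm edge were inactive, the retreat would gain at least $(W_u-2)+3-W_u>0$. This proves (b). ∎

Let $J\not\subseteq I$ be a move whose members are relevant. Let $u^*$ be the first vertex of $J\setminus I$, and let $y^*$ be the item of its head. By Claim 3(b), $y^*$ is a room or a step, so $q_J=\mathit{work}(J,u^*,y^*)$ is a command. By construction, $\mathrm{miss}(q_J)=0$.

**Claim 4.** *The command $q$ is not a work command.*

*Proof.* Suppose $q=\mathit{work}(J,u,y)$. We first show that $a_u$ holds $y$.

If $J\subseteq I$, then $\mathrm{gain}(J,I)\le0$, and (3) gives $\mathrm{val}(q)\le-3\theta_J/4<-M$. This is impossible, so $q_J$ is defined.

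If $\mathrm{miss}(q)>0$, then $\mathrm{miss}(q)\ge\mu_J\ge2\nu^2\theta_J$. Then (3) gives
$$\mathrm{val}(q_J)-\mathrm{val}(q)\ge\mu_J-\nu^2\theta_J-\theta_J/2\ge\theta_J/2>M,$$
contrary to Claim 1(a). So $\mathrm{miss}(q)=0$. This means that the members of $J$ before $u$ lie in $I$, and that $a_u$ holds $y$ or an item of the next stage. In the latter case $\mathrm{rem}(q_J)\le\mathrm{rem}(q)-1$, and again $\mathrm{val}(q_J)-\mathrm{val}(q)\ge\theta_J/2>M$. Hence $a_u$ holds $y$.

Let $j$ be the stage of $y$. We next show that $a_u$ has comfort $j$ and that its first $j$ arms hold their prizes. For $j=0$, this is Claim 1(c).

For $j\ge1$, write $y=(j,k)$. The comfort is $j$ by the table. By Claim 3(b), the first $j-1$ arms hold their prizes, and $b_{u,e_j}$ holds its prize or room $k$. Suppose it holds room $k$. This room is spent by Claim 1(c). The other endpoint $v$ of $e_j$ lies in $\Gamma[J]\setminus J$, so its head edge is inactive. By Claim 3, $a_v$ is in a room, and therefore so is the free arm $b_{v,e_j}$. Thus a helper holds the prize, and it agrees to take the marked room $k$. The arm $b_{u,e_j}$ keeps its edge active and raises its comfort from $0$ to $1$. This pair blocks, so $b_{u,e_j}$ must hold its prize.

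Finally we choose an item $y'$ of stage $j+1$. If $j=d_u$, let $y'=\mathit{on}$. Otherwise the arm $b_{u,e_{j+1}}$ is free, so it holds some room $k'$, and we let $y'=(j+1,k')$. At $y'$ the head edge and all arm edges of $a_u$ are active, and its comfort is $j+1$. The helper holding the unmarked item $y'$ agrees to take the marked item $y$. So these two players block, a contradiction. ∎

By Claims 2 and 4, $q=\mathit{idle}$, and every vertex is relevant. By Claim 3(b), all arms of a vertex in $I$ hold their prizes. Each edge of $\Gamma$ has only one prize, so $I$ is independent.

Suppose some move has $\mathrm{gain}(J,I)\ge\mu_J/\rho=2\nu^2\theta_J$. Then $J\not\subseteq I$, and (3) gives
$$\mathrm{val}(q_J)\ge2\nu^2\theta_J-\nu^2\theta_J-\theta_J/4>M.$$
Since $\mathrm{val}(q)=0$, this contradicts Claim 1(a). Hence $I$ is a solution of the SLACK-IS instance, and the theorem follows from Lemma 3. ∎
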